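\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dproof}{\noindent {Proof.} \quad}
\newcommand{\fproof}{\hfill $\square$ \bigskip}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\hat{\widehat}

\begin{document}

\title{A short proof of the maximum principles for SPDEs driven by a Brownian sheet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the sufficient and the necessary maximum principle of Agram, \O ksendal, Proske and Tymoshenko for controlled SPDEs driven by a Brownian sheet. Both follow from one identity for the performance functional. Neither the It\^o formula in the plane nor a derivative process is used.

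The coefficients are $C^1$ and the integrands are square integrable. The sufficient principle assumes concavity. The necessary principle assumes a convex set of controls and explicit bounds on the derivatives of the coefficients. The derivatives of the nonlocal Hamiltonian are understood as gradients of its integral. This is a correction: with the pointwise derivatives used in the arXiv version of the original paper, both principles fail.

We also show that the linear adjoint system is uniquely solvable for bounded coefficients of any size, and we solve a linear-quadratic problem in the plane.
\end{abstract}

\section{Introduction}

This paper is about the maximum principle for systems whose noise depends on both time and space. We let $B$ be a Brownian sheet on a complete probability space $(\Omega,\mathcal F,P)$. For $z=(t,x)$ we put $R_z=[0,t]\times[0,x]$, and $\mathcal F_z$ is the completed $\sigma$-field generated by $B$ on $R_z$. Points are ordered coordinatewise. The horizon $Z=(T,X)$, with $T,X>0$, is fixed.

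\begin{example}[A linear-quadratic problem]\label{ex:LQ}
Let $y_0,\sigma,\gamma\in\R$ and $\theta\ge0$. A square integrable control $u$ steers the field
\[
Y(z)=y_0+\int_{R_z}u(\zeta)d\zeta+\sigma B(z),
\]
and is to be chosen so as to maximise
\[
J(u)=E\Big[\int_{R_Z}\{\gamma Y(z)-\tfrac12u^2(z)\}dz-\tfrac12\theta Y^2(Z)\Big].
\]
For $\gamma=0$ this is Example 1.2 of \cite{AOPT}.
\end{example}

For a general class of such problems, Agram, \O ksendal, Proske and Tymoshenko \cite{AOPT} give a sufficient and a necessary maximum principle (their Theorems 6.4 and 6.7). Our numbering and comments refer only to the arXiv version dated 31 December 2023. Their proof, used again for games in \cite{games}, rests on the It\^o formula of Wong \& Zakai \cite{WZ78}, which involves derivatives up to order four and several kinds of double integrals. For the necessary principle they also differentiate the state with respect to the control.

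We need neither step. Fubini's theorem and the martingale and orthogonality properties of stochastic integrals give an expression for $J(u)$ in which the state equation no longer appears (Lemma \ref{lem:J}). The adjoint equations say that the integrands in this expression are stationary in the state variable. Concavity then gives the sufficient principle, and a Lipschitz estimate for the state gives the necessary one.

Our statements differ from the printed ones in two respects.
\begin{itemize}
\item The Hamiltonian of \cite{AOPT} contains a nonlocal term $L\star\alpha$. If this term is differentiated and maximised pointwise, as is done there, then both theorems are false (Section \ref{sec:counter}). We write it in an adapted local form with the same expected integral. This amounts to reading the derivatives of the Hamiltonian as gradients of its integral, which is what the cancellations in \cite{AOPT} require.
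\item In \cite{AOPT}, integrability and differentiation under the expectation are left implicit. We state conditions for them: admissibility in Section 2 and, for the necessary principle, the bounds (A3) in Section \ref{sec:nec}.
\end{itemize}

\section{Formulation of the problem}

Random fields on $R_Z$ are taken to be predictable, that is, measurable for the $\sigma$-field generated by the sets $A\times(z,z']$ with $A\in\mathcal F_z$. ``Almost everywhere'' (a.e.) refers to $dP\,dz$. The square integrable predictable fields form a Hilbert space $L^2_{a,1}$, with
\[
\langle h,k\rangle=E\Big[\int_{R_Z}h(z)k(z)dz\Big].
\]

Let $U\subset\R$ be an interval, as concavity in the control presupposes. The functions $\alpha,\beta,f$ of $(z,y,u)\in R_Z\times\R\times U$ are $C^1$ in $(y,u)$, and $g$ is a $C^1$ function of $y$. They may be random, with $\alpha,\beta,f$ predictable and $g$ measurable for $\mathcal F_Z$. Subscripts $y,u$ denote partial derivatives. The state and the performance functional are
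\begin{align}
Y(z)&=y_0+\int_{R_z}\alpha(\zeta,Y(\zeta),u(\zeta))d\zeta+\int_{R_z}\beta(\zeta,Y(\zeta),u(\zeta))B(d\zeta),\label{state}\\
J(u)&=E\Big[\int_{R_Z}f(z,Y(z),u(z))dz+g(Y(Z))\Big].\nonumber
\end{align}
We are given a set $\mathcal A$ of $U$-valued predictable fields, the \emph{admissible controls}. For each $u\in\mathcal A$ we assume that \eqref{state} has a unique solution $Y=Y^u$, that $\alpha(\cdot,Y,u)$ and $\beta(\cdot,Y,u)$ lie in $L^2_{a,1}$, and that $f(\cdot,Y,u)$ and $g(Y(Z))$ are integrable.

\begin{problem}\label{prob}
Characterise the controls $\hat u\in\mathcal A$ which satisfy $J(\hat u)\ge J(u)$ for every $u\in\mathcal A$.
\end{problem}

\begin{remark}
The adjoint variables $(p,q,r,L)$ and the form of the two principles are due to \cite{AOPT}. Necessary conditions for stochastic Goursat--Darboux systems were obtained earlier by Mastaliev \cite{Mas} and by Mansimov \& Mastaliev \cite{MM}, the latter by means of an increment formula for the cost. For deterministic systems see Suryanarayana \cite{S}.
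\end{remark}

The devices we use are known in one parameter. Absorbing the dynamics into the cost and optimising pointwise is Lagrange's method; see Krotov \cite{K} and, for stochastic systems, Bismut \cite{Bi}. The concavity argument is Mangasarian's \cite{Man}. For convex perturbations and for the construction of an adjoint by Riesz representation, see Bensoussan \cite{Be}. Duality without the It\^o formula is familiar for stochastic Volterra equations; see Yong \cite{Y} and Wang \cite{W}. Our contribution is to show that these devices suffice in the plane, and to identify the local form of the Hamiltonian of \cite{AOPT}.

\medskip
The remaining sections are arranged as follows.
\begin{itemize}
\item Section 3 proves an integration by parts formula.
\item Section 4 shows that the adjoint system is solvable. The proofs of the two principles use this only to know that adjoint processes exist.
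\item Section 5 proves the two maximum principles.
\item Section 6 solves Example \ref{ex:LQ} and uses it to show that the correction is needed.
\end{itemize}

\section{Background}

\subsection{Stochastic integrals in the plane}

For $b\in L^2_{a,1}$, and for $r$ in the space $L^2_{a,2}$ of square integrable integrands of the second type (see \cite{CW} or \cite[Section 5]{AOPT}), write
\[
I_b(z)=\int_{R_z}b(\zeta)B(d\zeta),\qquad
M_r(z)=\iint\limits_{R_z\times R_z}r(\zeta,\zeta')B(d\zeta)B(d\zeta').
\]
We use the following basic facts from Wong \& Zakai \cite{WZ74} and Cairoli \& Walsh \cite{CW}.
\begin{itemize}
\item[(B1)] $I_b$ and $M_r$ are continuous, centred, square integrable martingales. In particular $E[I_b(Z)|\mathcal F_z]=I_b(z)$ and $E[M_r(Z)|\mathcal F_z]=M_r(z)$.
\item[(B2)] $E[I_b(z)I_c(z)]=E[\int_{R_z}b\,c\,d\zeta]$ and $E[I_b(Z)M_r(Z)]=0$.
\item[(B3)] Every $\xi\in L^2(\mathcal F_Z)$ equals $E[\xi]+I_q(Z)+M_r(Z)$ for a unique pair $(q,r)\in L^2_{a,1}\times L^2_{a,2}$.
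\end{itemize}
Fact (B3) is used only in Section 4.

\subsection{Integration by parts}

\begin{definition}
Let $D_z$ be the set of points of $R_Z$ which are not comparable with $z=(t,x)$, that is,
\[
D_z=\big((t,T]\times[0,x)\big)\cup\big([0,t)\times(x,X]\big).
\]
For $L\in L^2_{a,1}$ we put
\[
\Lambda(z)=E\Big[\int_{D_z}L(\zeta)d\zeta\,\Big|\,\mathcal F_z\Big].
\]
More precisely, $\Lambda$ is the orthogonal projection of the field $z\mapsto\int_{D_z}L\,d\zeta$ onto $L^2_{a,1}$.
\end{definition}

\begin{lemma}[Integration by parts]\label{lem:parts}
Let $y_0,p(0)\in\R$, $a,b,L,q\in L^2_{a,1}$ and $r\in L^2_{a,2}$. Put $Y(z)=y_0+\int_{R_z}a\,d\zeta+I_b(z)$ and
\begin{equation}\label{p}
p(z)=p(0)+\int_{R_z}L(\zeta)d\zeta+I_q(z)+M_r(z).
\end{equation}
Then
\begin{equation}\label{parts}
E[p(Z)Y(Z)]=p(0)y_0+\langle L,Y\rangle+\langle p+\Lambda,a\rangle+\langle q,b\rangle .
\end{equation}
\end{lemma}

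\dproof
Let $N=p(0)+I_q+M_r$. By (B1) we have $E[N(Z)a(z)]=E[N(z)a(z)]$ for a.a.\ $z$. Together with (B2) this gives
\begin{equation}\label{first}
E[N(Z)Y(Z)]=p(0)y_0+\langle N,a\rangle+\langle q,b\rangle .
\end{equation}
Since $L(\zeta)$ is $\mathcal F_\zeta$-measurable and $I_b$ is a martingale, for a.a.\ $\zeta$
\[
E[L(\zeta)Y(Z)]=E[L(\zeta)Y(\zeta)]+E\Big[L(\zeta)\int_{R_Z\setminus R_\zeta}a(z)dz\Big].
\]
For $\zeta\ne z$, the condition $z\notin R_\zeta$ means that $\zeta$ lies in one of the disjoint sets $R_z$ and $D_z$. Integrating in $\zeta$ and using Fubini's theorem, we get
\begin{equation}\label{second}
E\Big[Y(Z)\int_{R_Z}L\,d\zeta\Big]=\langle L,Y\rangle+\langle (p-N)+\Lambda,a\rangle .
\end{equation}
The sum of \eqref{first} and \eqref{second} is \eqref{parts}.
\fproof

\section{Linear BSPDEs in the plane}

The existence theorem of Zaidi \& Nualart \cite{ZN}, quoted in \cite{AOPT}, treats nonlinear local drivers with small Lipschitz constants. The equation needed here is linear and nonlocal, and no smallness is required.

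\begin{theorem}[Existence and uniqueness]\label{thm:exist}
Let $\xi\in L^2(\mathcal F_Z)$ and $h\in L^2_{a,1}$, and let $\mu,\nu$ be bounded predictable fields. There is exactly one quadruple $(p,q,r,L)$ as in \eqref{p} with
\[
p(Z)=\xi,\qquad L+h+\mu(p+\Lambda)+\nu q=0\quad\text{a.e.}
\]
\end{theorem}

\dproof
For each $L$, fact (B3) applied to $\xi-\int_{R_Z}L\,d\zeta$ gives exactly one $(p,q,r)$ satisfying \eqref{p} and $p(Z)=\xi$. It remains to choose $L$.

For $V\in L^2_{a,1}$ put $SV(z)=\int_{R_z}\mu V d\zeta+I_{\nu V}(z)$. Then $E[SV(z)^2]\le c\int_{R_z}E[V^2]d\zeta$ for some constant $c$, and hence
\[
E\Big[\int_{R_Z}e^{-\lambda t}(SV)^2dz\Big]\le\frac{cX}{\lambda}E\Big[\int_{R_Z}e^{-\lambda t}V^2dz\Big],\qquad\lambda>0.
\]
Taking $\lambda>cX$, we see that $V\mapsto V-SV$ is an automorphism of $L^2_{a,1}$. Lemma \ref{lem:parts} with $Y=SV$ gives
\[
\langle L+h+\mu(p+\Lambda)+\nu q,V\rangle=\langle L,V-SV\rangle+\langle h,V\rangle+E[\xi\,SV(Z)].
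\]
The last two terms do not depend on $L$. They define a bounded linear functional of $V$, and therefore of $V-SV$. By the Riesz theorem, exactly one $L$ makes the right hand side vanish for all $V$.
\fproof

\section{The maximum principles}

Fix $\hat u\in\mathcal A$, with state $\hat Y$. A hat on a function means evaluation at $(z,\hat Y(z),\hat u(z))$. Given $(p,q,r,L)$ as in \eqref{p}, the \emph{Hamiltonian} is
\begin{equation}\label{H}
H(z,y,u)=f(z,y,u)+\big(p(z)+\Lambda(z)\big)\alpha(z,y,u)+q(z)\beta(z,y,u).
\end{equation}
We call $(p,q,r,L)$ the \emph{adjoint processes} of $\hat u$ if
\begin{equation}\label{adj}
L=-\hat H_y\quad\text{a.e.},\qquad p(Z)=g'(\hat Y(Z)).
\end{equation}
Equations \eqref{p} and \eqref{adj} are the system (6.7)--(6.9) of \cite{AOPT}. By Theorem \ref{thm:exist} they have a unique solution whenever $\hat\alpha_y,\hat\beta_y$ are bounded and $\hat f_y$, $g'(\hat Y(Z))$ are square integrable.

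\begin{remark}\label{rem:star}
The Hamiltonian of \cite{AOPT} is $f+p\alpha+q\beta+L\star\alpha$, where
\begin{equation}\label{star}
(L\star a)(z)=\int_0^x\int_t^T\{L(z)a(\zeta)+L(\zeta)a(z)\}d\zeta .
\end{equation}
Integrate \eqref{star} over $z$ and interchange the names of $z$ and $\zeta$ in the first term. The two terms then cover the two rectangles of $D_z$, so that
\[
E\Big[\int_{R_Z}(L\star a)(z)dz\Big]=\langle\Lambda,a\rangle,\qquad a\in L^2_{a,1}.
\]
Thus, for predictable fields $Y,u$ for which the terms are defined,
\begin{equation}\label{same}
E\Big[\int_{R_Z}\{f+p\alpha+q\beta+L\star\alpha\}dz\Big]=E\Big[\int_{R_Z}H(z,Y(z),u(z))dz\Big],
\end{equation}
where $f,\alpha,\beta$ are evaluated along $(Y,u)$. In this sense $H_y$ and $H_u$ are the gradients of the integrated Hamiltonian of \cite{AOPT}. If $L=0$, the two Hamiltonians coincide.
\end{remark}

From now on $(p,q,r,L)$ are the adjoint processes of $\hat u$. Put
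\[
G(y)=g(y)-p(Z)y,\qquad K(z,y,u)=H(z,y,u)+L(z)y .
\]
Then $K_u=H_u$, and \eqref{adj} says precisely that
\begin{equation}\label{stat}
\hat K_y=0\quad\text{a.e.},\qquad G'(\hat Y(Z))=0 .
\end{equation}

\begin{lemma}\label{lem:J}
For every $u\in\mathcal A$, with state $Y$,
\begin{equation}\label{J}
J(u)=p(0)y_0+E\Big[G(Y(Z))+\int_{R_Z}K(z,Y(z),u(z))dz\Big].
\end{equation}
\end{lemma}

\dproof
Put $a=\alpha(\cdot,Y,u)$ and $b=\beta(\cdot,Y,u)$. By the definitions of $G$ and $K$, the expectation in \eqref{J} equals
\[
J(u)-E[p(Z)Y(Z)]+\langle L,Y\rangle+\langle p+\Lambda,a\rangle+\langle q,b\rangle .
\]
By Lemma \ref{lem:parts} this is $J(u)-p(0)y_0$.
\fproof

\subsection{The sufficient maximum principle}

\begin{theorem}[Sufficient maximum principle]\label{thm:suff}
Let $\hat u\in\mathcal A$ have adjoint processes $(p,q,r,L)$. Assume that $g$ is a.s.\ concave, that $(y,u)\mapsto H(z,y,u)$ is a.e.\ concave, and that one of the following maximum conditions holds.
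\begin{itemize}
\item[(a)] $H(z,\hat Y(z),\hat u(z))=\max_{w\in U}H(z,\hat Y(z),w)$ a.e.
\item[(b)] $\mathcal A$ is convex, and $u\mapsto E[\int_{R_Z}H(z,\hat Y(z),u(z))dz]$ is finite on $\mathcal A$ and is maximal at $\hat u$.
\end{itemize}
Then $\hat u$ solves Problem \ref{prob}.
\end{theorem}

\dproof
Let $u\in\mathcal A$ have state $Y$, and put $v=u-\hat u$. Since $G$ and $K$ are concave, \eqref{stat} gives
\[
G(Y(Z))\le G(\hat Y(Z)),\qquad K(z,Y,u)-\hat K\le\hat H_u\,v .
\]
Hence $J(u)-J(\hat u)\le E[\int_{R_Z}\hat H_uv\,dz]$ by \eqref{J}. By concavity, the quotients
\[
\epsilon^{-1}\{H(z,\hat Y,\hat u+\epsilon v)-\hat H\},\qquad 0<\epsilon\le1,
\]
increase to $\hat H_uv$ as $\epsilon\downarrow0$. Under (a) they are nonpositive. Under (b) their integrals are finite and nonpositive, and monotone convergence applies. In both cases $J(u)\le J(\hat u)$.
\fproof

\begin{remark}
In \cite[Theorem 6.4]{AOPT} the Hamiltonian is assumed concave for all values of the adjoint variables. Taking $L=0$ there shows that $f+p\alpha+q\beta$ is concave for all real $p,q$, which implies our concavity hypothesis. Condition (a) compares control values, and (b) compares control fields. By \eqref{same}, it does not matter in (b) which of the two Hamiltonians is used.
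\end{remark}

\subsection{The necessary maximum principle}\label{sec:nec}

We now drop concavity. Conditions (A1) and (A2) below are those of \cite{AOPT}. Condition (A3) justifies the passage to the limit under the expectation.
\begin{itemize}
\item[(A1)] Convex combinations of admissible controls are admissible.
\item[(A2)] $\mathcal A$ contains $\eta\mathbf 1_{[z_0,Z]}$ whenever $z_0\in[0,T)\times[0,X)$ and $\eta$ is bounded and $\mathcal F_{z_0}$-measurable.
\item[(A3)] For each $u\in\mathcal A$, with $v=u-\hat u$, there are a constant $C$, a field $\kappa\in L^2_{a,1}$ and a variable $\kappa_0\in L^2(\mathcal F_Z)$ with the following property. Almost everywhere, for all $y\in\R$ and all $w$ between $\hat u(z)$ and $u(z)$, the derivatives at $(z,y,w)$ satisfy
\begin{gather*}
|\alpha_y|+|\beta_y|\le C,\qquad |g'(y)|\le\kappa_0+C|y|,\\
|f_y|+|v\alpha_u|+|v\beta_u|+|vf_u|^{1/2}\le\kappa(z)+C|y| .
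\end{gather*}
\end{itemize}
For instance, (A3) holds if $\mathcal A\subset L^2_{a,1}$, the first derivatives of $\alpha,\beta$ are bounded, and those of $f,g$ grow at most linearly. It also holds for the bilinear drift $-uy$ of \cite[Section 7.3]{AOPT} if each control is bounded. Taking $u=\hat u$ in (A3), we see from Theorem \ref{thm:exist} that the adjoint processes exist and are unique.

\begin{theorem}[Necessary maximum principle]\label{thm:nec}
Let $\hat u$ solve Problem \ref{prob}, and assume (A1) and (A3). Then, for every $u\in\mathcal A$, the field $\hat H_u(u-\hat u)$ is integrable and
\begin{equation}\label{VI}
E\Big[\int_{R_Z}\hat H_u(z)\,(u(z)-\hat u(z))dz\Big]\le0 .
\end{equation}
If (A2) holds as well, then $H_u(z,\hat Y(z),\hat u(z))=0$ a.e.
\end{theorem}

\dproof
Put $v=u-\hat u$, $\epsilon_n=2^{-n}$, $u_n=\hat u+\epsilon_nv\in\mathcal A$ and $\Delta_n=Y^{u_n}-\hat Y$. By (A3), the drifts of $Y^{u_n}$ and $\hat Y$ differ by at most $C|\Delta_n|+\epsilon_n(\kappa+C|\hat Y|)$, and so do their diffusion coefficients. The Cauchy--Schwarz inequality and (B2) give
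\[
E[\Delta_n(z)^2]\le c\,\epsilon_n^2+c\int_{R_z}E[\Delta_n(\zeta)^2]d\zeta ,
\]
with $c$ independent of $n$. Gronwall's lemma, applied to the bounded function $t\mapsto\sup_xE[\Delta_n(t,x)^2]$, yields
\begin{equation}\label{lip}
\sup_{z\in R_Z}E[\Delta_n(z)^2]\le c'\epsilon_n^2 .
\end{equation}
Consequently $\Delta^*=\sum_n|\Delta_n|$ and $\Delta^*(Z)$ are square integrable. In particular $\Delta_n\to0$ a.e.\ and $\Delta_n(Z)\to0$ a.s.

Let a bar denote the average over the segment from $(\hat Y,\hat u)$ to $(Y^{u_n},u_n)$. By \eqref{J} and the fundamental theorem of calculus,
\begin{equation}\label{quot}
0\ge\frac{J(u_n)-J(\hat u)}{\epsilon_n}
=E\Big[\overline{G'}\,\frac{\Delta_n(Z)}{\epsilon_n}+\int_{R_Z}\Big\{\overline{K_y}\,\frac{\Delta_n}{\epsilon_n}+\overline{H_u}\,v\Big\}dz\Big].
\end{equation}
By continuity and \eqref{stat}, we have $\overline{G'}\to0$, $\overline{K_y}\to0$ and $\overline{H_u}\to\hat H_u$ pointwise. By (A3),
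\[
|\overline{G'}|\le\kappa_0+C\big(|\hat Y(Z)|+\Delta^*(Z)\big)+|p(Z)|,\qquad
|\overline{K_y}|\le W,\qquad|\overline{H_u}\,v|\le W^2,
\]
where
\[
W=\kappa+C(|\hat Y|+\Delta^*)+|L|+(1+C)(|p+\Lambda|+|q|)\in L^2_{a,1}.
\]
So $\overline{G'}$ and $\overline{K_y}$ tend to $0$ in $L^2$, and $\overline{H_u}v\to\hat H_uv$ in $L^1$. By \eqref{lip}, the first two terms in \eqref{quot} vanish in the limit. This proves \eqref{VI}.

Now assume (A2). The choices $u=0$ and $u=1$ show that $\hat H_u\hat u$ and $\hat H_u$ are integrable. Taking $u=k\mathbf 1_A\mathbf 1_{[z_0,Z]}$ in \eqref{VI}, with $A\in\mathcal F_{z_0}$, and letting $k\to\pm\infty$, we find that $\hat H_u$ has integral zero over $A\times(z_0,Z]$. These sets form a $\pi$-system which contains $\Omega\times(0,Z]$ and generates the predictable $\sigma$-field on it. Since $\hat H_u$ is predictable, it vanishes a.e.
\fproof

\section{Applications}

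\subsection{Return to the linear-quadratic problem}

Consider Example \ref{ex:LQ} with $U=\R$ and $\mathcal A=L^2_{a,1}$. Let $m(z)=(T-t)(X-x)$ be the area of $[z,Z]$.

\begin{theorem}\label{thm:LQ}
An optimal control for Example \ref{ex:LQ} is $\hat u=\gamma m+n_0+I_q$, where
\[
n_0=-\frac{\theta\,(y_0+\frac14\gamma T^2X^2)}{1+\theta TX},\qquad q(z)=-\frac{\theta\sigma}{1+\theta m(z)} .
\]
\end{theorem}

\dproof
Here $H=\gamma y-\frac12u^2+(p+\Lambda)u+q\sigma$, which is concave. Take $L=-\gamma$, $r=0$ and $p(z)=\gamma(TX-tx)+n_0+I_q(z)$, so that \eqref{p} holds. Since $D_z$ has area $TX-tx-m(z)$, we get $p+\Lambda=\hat u$. This is condition (a) of Theorem \ref{thm:suff}. By the stochastic Fubini theorem,
\[
\hat Y(Z)=y_0+\tfrac14\gamma T^2X^2+TXn_0+I_{\sigma+mq}(Z).
\]
Our choice of $n_0$ and $q$ therefore gives $p(Z)=-\theta\hat Y(Z)$, and \eqref{adj} holds.
\fproof

\subsection{Why the star product cannot be differentiated pointwise}\label{sec:counter}

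Take $\gamma=1$ and $\theta=0$ in Example \ref{ex:LQ}. Fubini's theorem alone gives
\[
J(u)=y_0TX+E\Big[\int_{R_Z}\{mu-\tfrac12u^2\}dz\Big],
\]
so the only optimal control is $u=m$. For either Hamiltonian and for every control, the adjoint processes are $L=-1$, $p=TX-tx$, $q=0$ and $r=0$.

In the formula following (6.6) of \cite{AOPT}, and in the applications there, the same real number $u$ is inserted in both terms of \eqref{star}. Here this gives $L\star u=-2x(T-t)u$. The resulting Hamiltonian is concave, and its only critical point in $u$ is the maximum point
\[
TX-tx-2x(T-t)=m(z)+tX-xT .
\]
This differs from $m$ a.e. With that reading, the sufficient principle would certify a control which is not optimal, and the necessary principle would fail at the optimal one. Varying $u$ only in the second term of \eqref{star} does not help, since it leads to $m(z)+t(X-x)$.

The discrepancy enters in the proof of \cite[Lemma 6.6]{AOPT}, where the integral of $L\star(\alpha_uv)$ is cancelled against that of $(L\star\alpha_u)v$. By Remark \ref{rem:star}, the first has expectation $\langle\Lambda\alpha_u,v\rangle$, which is the term supplied by \eqref{H}.

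\end{document}
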